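# Bayesian Verification of Stable Linear Systems: a Computability Dichotomy for LTL

Claude

*Autonomous unpublished manuscript*

**Abstract.** Data-driven and model-based verification assigns to a partly unknown system the posterior probability, or confidence, that it satisfies a temporal logic property. We determine for which numbers of inputs and outputs this confidence can always be computed. The setting is that of stable discrete-time linear systems with $m\ge1$ inputs, $p$ outputs and fully unknown output matrices, whose inputs and initial states range over polytopes with the origin in their interior. If $p\le m$, the confidence in every LTL property over half-space predicates can be computed to any accuracy, for every posterior with a density and computable box probabilities. For every $p>m$ there is a fixed model set on which safety verification is undecidable at almost every parameter value. On this model set no algorithm distinguishes confidence 0 from confidence 1, and a single safety property has a non-computable confidence under every non-degenerate Gaussian posterior with rational mean and covariance. The basic example has one input, two outputs and four states, three of them unreachable, and its properties test outputs for zero. A reachable variant shows that the interior condition on the input set cannot be dropped when $p\le m$.

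## 1 Introduction

Formal verification requires a model, whereas physical systems are mostly known through noisy measurements. Haesaert, Van den Hof and Abate [8, 9] connect the two by Bayesian inference. Data induce a posterior distribution over a set of linear time-invariant (LTI) models, and the confidence in a property is the posterior mass of the models that satisfy it for all admissible inputs. They treat the fragment of linear temporal logic (LTL) generated by conjunction, next and invariance, whose feasible parameter sets are convex, and leave the rest of the logic open. The approach was later extended to stochastic systems and signal temporal logic [17].

For an exactly known model, verification is hard. Reachability is undecidable for piecewise affine maps [11], and for LTI systems whose inputs range over finite unions of affine subspaces [6]. These results do not settle the status of the confidence: they rely on finely tuned coefficients, which a posterior density ignores. There are in fact good reasons to expect uncertainty to help. Persistent noise makes robust instances of several verification problems decidable [1, 7, 12], although not every notion of robustness has this effect [10]. Closest to our question, positivity of linear recurrences and termination of linear loops can be decided for Lebesgue-almost all real coefficients [14, 15].

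This work shows that, for stable models with unknown output matrices and with the origin interior to the input and initial sets, the expectation is justified in general exactly when there are no more outputs than inputs.

The main contribution is the negative half. We give a model set of order four, with three unreachable modes, in which every model with algebraically independent coefficients encodes the halting problem in the zero pattern of its outputs. The same formulae work for all these models. The usual simulations store and retrieve data by operations that are exact inverses of each other, and random coefficients provide no such operations. We use instead the identity $ab=ba$, which no perturbation destroys. A whole computation is stored in the initial state and is then compared with a delayed copy of itself, as in the classical argument for multi-head automata [16]. Algebraic independence has been used before for a different question on output-quantised systems [5].

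The positive half adapts an idea of Liu [12, 13], who places a finite abstraction between a system and a slightly perturbed version of it. When $p\le m$, the perturbation can almost always be reproduced exactly by a small increase in gain. No additional disturbance and no relaxation of the predicates is then needed.

## 2 General Framework and Problem Statement

### 2.1 Models and properties

Consider the models
$$
\mathbf M(\theta):\qquad x(t+1)=Ax(t)+Bu(t),\qquad y(t)=Cx(t)+Du(t),\tag{1}
$$
with $x(0)\in\mathbb X_{ver}\subset\mathbb R^n$, $u(t)\in\mathbb U_{ver}\subset\mathbb R^m$ and $y(t)\in\mathbb R^p$. As in [8], $A$ and $B$ are known and there are two model classes. In the *proper* class, $\theta=\operatorname{vec}([C\ D])$. In the *strictly proper* class, $D=0$ and $\theta=\operatorname{vec}(C)$; here we take $B$ of full column rank, so that no input is redundant.

Each of finitely many atomic propositions is a closed half-space of $\mathbb R^p$, and the label $L(y)$ is the set of propositions that contain $y$. For an LTL formula $\psi$ [2], we write $\mathbf M(\theta)\vDash\psi$ if the word $L(y(0))L(y(1))\cdots$ satisfies $\psi$ for every admissible initial state and input. An *instance* consists of $A$, $B$, $\mathbb X_{ver}$, $\mathbb U_{ver}$, $L$ and $\psi$.

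**Assumption 1.** All data of an instance are rational, $A$ is Schur stable, and $\mathbb X_{ver}$ and $\mathbb U_{ver}$ are polytopes with the origin in their interior.

### 2.2 Confidence and its computation

Let $f_\psi(\theta)$ be 1 if $\mathbf M(\theta)\vDash\psi$ and 0 otherwise. This satisfaction function is Lebesgue measurable, since its zero set is the projection of a Borel set. Given the posterior $\mu$ obtained from the data, the *confidence* in $\psi$ is $\int f_\psi\,d\mu$.

**Definition 1.** A posterior is *effective* if it has a density and comes with an algorithm that computes the probability of any rational box to any accuracy.

For example, take Gaussian measurement noise, a known initial state in the experiment, and a prior that is Gaussian or uniform on a box. If all numerical data are rational, the posterior is effective.

**Problem 1.** *Given an instance, an effective posterior and a rational $\varepsilon>0$, compute the confidence to within $\varepsilon$.*

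**Theorem 1 (Dichotomy).** *Fix $m,p\ge1$ and one of the two model classes. Over instances that satisfy Assumption 1 and effective posteriors, the following are equivalent:*

*(a) $p\le m$;*

*(b) Problem 1 is solved by an algorithm;*

*(c) the confidence is always a computable real number;*

*(d) some algorithm returns the confidence whenever it equals 0 or 1.*

Clearly (b) implies (c) and (d). Section 3 refutes (d) and (c) for $p>m$ (Theorems 4 and 6). Section 4 shows that (a) implies (b) (Theorem 10).

## 3 LTL Verification with More Outputs than Inputs

### 3.1 Model set selection

We start with the proper class and $m=1$, $p=2$. Let $\Pi$ be a cyclic permutation matrix of size three, let $x=(\xi,e)\in\mathbb R\times\mathbb R^3$, and consider
$$
\xi(t+1)=u(t),\qquad e(t+1)=\tfrac12\Pi e(t),\qquad y(t)=c\,\xi(t)+Fe(t)+Du(t).\tag{2}
$$
All ten entries of $\theta=\operatorname{vec}([c\ F\ D])$ are unknown. Take $\mathbb X_{ver}=[-1,1]^4$, $\mathbb U_{ver}=[-1,1]$ and the atomic propositions $\pm y_i\le0$. We abbreviate three Boolean combinations of these as letters:
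$$
\mathsf a:\ y_1=0\ne y_2,\qquad \mathsf b:\ y_2=0\ne y_1,\qquad \mathsf o:\ y_1=y_2=0 .
$$

Call $\theta$ *generic* if its entries are algebraically independent over $\mathbb Q$. Almost every $\theta$ is generic. Put
$$
d=D/2,\qquad a=-c_1/d_1,\qquad b=-c_2/d_2,\qquad \Lambda=a^2b .
$$
For generic $\theta$, the vectors $c,d$ are linearly independent and the numbers $a,b$ are algebraically independent. Hence $\Lambda$ is transcendental, and $a$ is transcendental over $\mathbb Q(\Lambda)$.

**Lemma 2.** *Let $\theta$ be generic. The trajectories of (2), with $x(0)$ and $u$ unconstrained, are in linear bijection with the pairs $(z,h)$ of real sequences in which $h$ is 3-periodic. Under this bijection*
$$
2^ty(t)=c\,z(t)+d\,\big(z(t+1)-h(t)\big).\tag{3}
$$
*In particular, at time $t$,*
$$
\begin{aligned}
\mathsf a&\iff z(t)\neq0\ \text{ and }\ z(t+1)=az(t)+h(t),\\
\mathsf b&\iff z(t)\neq0\ \text{ and }\ z(t+1)=bz(t)+h(t),\\
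\mathsf o&\iff z(t)=0\ \text{ and }\ z(t+1)=h(t).
\end{aligned}\tag{4}
$$

**Proof.** Write $F=d\varphi_1^T+c\varphi_2^T$ and $\varphi^T=\varphi_2^T\Pi-\varphi_1^T$. Define
$$
z(t)=2^t\xi(t)+\varphi_2^T\Pi^te(0),\qquad h(t)=\varphi^T\Pi^te(0).
$$
Substitution in (2) gives (3), and (4) follows because $c,d$ are independent.

The determinant of the map $e(0)\mapsto(h(0),h(1),h(2))$ is a rational function of $\theta$ over $\mathbb Q$. It equals $\pm1$ when $\varphi_2=0$ and $\varphi_1$ is a standard basis vector, so it is non-zero at generic $\theta$. Thus $h$ corresponds bijectively to $e(0)$. Given $e(0)$, the sequence $z$ corresponds bijectively to $(\xi(0),u)$. $\square$

Labels do not change when a trajectory is multiplied by a positive constant. Therefore every finite label word generated without constraints is also generated within $\mathbb X_{ver}$ and $\mathbb U_{ver}$.

Divide time into blocks $\{3i,3i+1,3i+2\}$, write $h_j=h(j)$, and set
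$$
\alpha=a(a-b)h_0,\qquad\beta=(b-a)h_1,\qquad\gamma=abh_0+ah_1+h_2 .
$$
This is an invertible change of variables. We represent three *digits* $0,1,\star$ by blocks of letters. Their effects follow from (4):

| digit | block $E(\cdot)$ | effect on $z$ |
|---|---|---|
| $0$ | $\mathsf{aba}$ | $z\mapsto\Lambda z+\gamma$ |
| $1$ | $\mathsf{aab}$ | $z\mapsto\Lambda z+\gamma+\beta$ |
| $\star$ | $\mathsf{baa}$ | $z\mapsto\Lambda z+\gamma+\alpha$ |

The three slopes coincide exactly, whatever the value of $\theta$. If $z=0$ at the start of a block, its first letter becomes $\mathsf o$ and the effect is the same.

For a digit word $w=w_0\cdots w_{i-1}$, let $E_{\mathsf o}(w)$ be the word $E(w_0)\cdots E(w_{i-1})$ with its first letter replaced by $\mathsf o$. Define the polynomials
$$
P_w(X)=\sum_{j:\,w_j=\star}X^j,\qquad S_w(X)=\sum_{j:\,w_j=1}X^j .
$$
If $\gamma=0$, reading $w$ from $z=0$ leads to
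$$
z=\Lambda^{i-1}\big(\alpha P_w(\zeta)+\beta S_w(\zeta)\big),\qquad\zeta=1/\Lambda.\tag{5}
$$
A subsequent letter $\mathsf o$ asserts that this number vanishes. The constants $\alpha,\beta$ persist, so they can be tested against several digit words.

### 3.2 Encoding computations in safety properties

Let $N$ be a deterministic Turing machine with a one-way infinite tape and a unary input $k\ge1$. We assume that it never moves left of the first cell and that its initial state is not halting.

We use the standard tableau of $N$. Its alphabet $\Gamma$ consists of the tape symbols, the state–symbol pairs and three markers $\triangleright,\#,\triangleleft$. It contains the input symbol $\iota$, the blank $\sqcup$, and the pair $q_0$ formed by the initial state and $\iota$. Put $\Gamma'=\Gamma\setminus\{\triangleright\}$.

Let $\operatorname{nxt}:\Gamma^3\to\Gamma'$ give the next content of the middle one of three adjacent tape cells, with the following conventions. Markers carry no head. A middle $\#$ is reproduced, so a head that moves onto it disappears. A head in the halting state is written as $\triangleleft$. Other ill-formed triples receive arbitrary values.

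Then $N$ halts on $k$ if and only if there are $W>k$, $T\ge W+2$ and a word $v_0\cdots v_T$ with
$$
\begin{gathered}
v_0\cdots v_{W+1}=\triangleright\,q_0\,\iota^{k-1}\sqcup^{W-k}\#,\qquad v_T=\triangleleft,\\
v_j=\operatorname{nxt}(v_{j-W-2},v_{j-W-1},v_{j-W})\qquad(W+2\le j\le T).
\end{gathered}\tag{6}
$$
Indeed, the recursion lists the successive configurations on $W$ tape cells. It produces $\triangleleft$ exactly when $N$ halts within that space.

Let $\ell=|\Gamma'|$, and number the elements of $\Gamma'$ from 1 to $\ell$, starting with $\triangleleft$. The $i$-th element has the code $1^i0^{\ell-i}$, and $\triangleright$ has the code $\star0^{\ell-1}$. Thus the number of ones in a code determines the symbol. For $v,v'\in\Gamma$ define the *frames*
$$
[v]=\operatorname{code}(v)\,0^\ell\,0^\ell,\qquad[v,v']=\operatorname{code}(v)\operatorname{code}(v')\,0^\ell ,
$$
each made of three *slots* of length $\ell$. Frames in a word are numbered from 0.

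Let $\mathcal D_1$ consist of the digit words
$$
[\triangleright][q_0][\iota]^{k-1}[\sqcup]\,[s_1]\cdots[s_i]\,1,\qquad k\ge1,\quad i\ge0,\quad s_j\in\Gamma' .
$$
We call $k$ the *index* of such a word. Let $\mathcal D_2$ consist of the words
$$
[v_0]\cdots[v_{W-1}]\,[v_W,v'_W]\cdots[v_T,v'_T]
$$
followed by an arbitrary word over $\{0,1\}$, where $T\ge W+2$ and

- $v_0\cdots v_{W+1}\in\triangleright\,q_0\,\iota^*\sqcup^+\#$ and $v_T=\triangleleft$;
- $v'_W=\triangleright$, and $v'_j\in\Gamma'$ for $j>W$;
- $v_j=\operatorname{nxt}(v'_{j-2},v'_{j-1},v'_j)$ for $W+2\le j\le T$.

These conditions do not require that $v'_j=v_{j-W}$. That equality will be enforced by the dynamics. Finally, define
$$
\mathcal W_N=\big\{E_{\mathsf o}(0)\,E_{\mathsf o}(w)\,E_{\mathsf o}(w')\,E_{\mathsf o}(0)\,\mathsf o\ :\ w\in\mathcal D_1,\ w'\in\mathcal D_2\big\},
$$
where each word inherits the index of $w$. (The last block $E_{\mathsf o}(0)$ is needed only in Section 4.3.) The Appendix shows that the safety property

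$$
\psi_N:\quad\text{no prefix of the label word belongs to }\mathcal W_N
$$

is expressed by an LTL formula that can be computed from $N$.

**Proposition 3.** *Let $\theta$ be generic. Model (2) generates a word of $\mathcal W_N$ of index $k$ as a prefix if and only if $N$ halts on $k$.*

**Proof.**

**1. A generated word yields a computation.** The initial letters $\mathsf{obao}$ give $\gamma=0$ and $h_0=z(1)\ne0$, so $\alpha\ne0$. Write $S=S_w$, $S'=S_{w'}$ and $\Delta=3\ell W+\ell$. We have $P_w=1$ and $P_{w'}=1+X^\Delta$. Both digit words are followed by $\mathsf o$, so (5) gives
$$
\alpha+\beta S(\zeta)=0,\qquad\alpha(1+\zeta^\Delta)+\beta S'(\zeta)=0 .
$$
Thus $\beta\neq0$. Since $\zeta$ is transcendental, we obtain the polynomial identity
$$
S'=S+X^\Delta S.\tag{7}
$$

Modulo $3\ell$, the exponents of $S$ lie in $[0,\ell)$ and those of $X^\Delta S$ lie in $[\ell,2\ell)$. By (7), the first slots of $w'$ carry exactly the ones of $w$. Moreover, the second slot of frame $j$ carries the same ones as the first slot of frame $j-W$. Hence $v'_j=v_{j-W}$ for $W\le j\le T$, and $v$ starts with $\triangleright q_0\iota^{k-1}\sqcup$. So (6) holds.

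**2. A computation yields a trajectory.** Given (6), let $w=[v_0]\cdots[v_{T-1}]\,1$. Let $w'$ be the word of length $|w|+\Delta$ obtained by superposing $w$ and its translate by $\Delta=3\ell W+\ell$. Their non-zero digits occupy different slots. Then $w\in\mathcal D_1$ has index $k$, $w'\in\mathcal D_2$, and (7) holds.

Choose $h$ such that
$$
\gamma=0,\qquad\beta=1,\qquad\alpha=-S(\zeta).
$$
As $S$ is non-constant, $\alpha\notin\{0,\beta\}$. Starting from $z(0)=0$, apply the updates in (4) along the corresponding word of $\mathcal W_N$. By (5) and (7), $z$ vanishes at every letter $\mathsf o$. By Lemma 2 and scaling, it remains to show that $z$ vanishes nowhere else.

**3. There are no other zeros.** Let $S_{<i}$ denote the part of $S$ of degree less than $i$. After $i$ digits of $w$, with $0<i<|w|$, the value of $z$ is $\Lambda^{i-1}(S_{<i}-S)(\zeta)$. This is non-zero because $w$ ends with 1.

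After $i$ digits of $w'$, the corresponding polynomial is $S'_{<i}-S$ if $0<i\le\Delta$, and $S'_{<i}-S'$ if $\Delta<i<|w'|$. The first is non-zero since $\deg S=3\ell T>\Delta$. The second is non-zero since $w'$ ends with 1.

Now consider the inside of a block. Its initial and final values $z_{in},z_{out}$ belong to $\mathbb K=\mathbb Q(\Lambda)$, as do $\alpha$ and $\beta$. The two intermediate values are
$$
\lambda z_{in}+\frac{\alpha}{a(a-b)}\qquad\text{and}\qquad\frac{z_{out}-h_2}{\lambda'},\qquad\lambda,\lambda'\in\{a,b\}.
$$
If the first vanished, then $z_{in}\ne0$ and $\lambda a(a-b)\in\mathbb K$. But $\lambda a(a-b)$ equals $a^3-\Lambda$ or $\Lambda-\Lambda^2/a^3$, and $a$ is transcendental over $\mathbb K$. If the second vanished, then
$$
h_2=\frac{a^3\beta-\Lambda\alpha}{a^3-\Lambda}
$$
would belong to $\mathbb K$, which forces $\alpha=\beta$. Both cases are impossible. $\square$

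### 3.3 Undecidability at almost every parameter

**Theorem 4.** *For every $p>m\ge1$ and either model class, there is a fixed model set satisfying Assumption 1, labelled by the signs of its outputs, with the following property. From a Turing machine $N$ one can compute an LTL safety formula $\psi_N$ such that, for every generic $\theta$,*
$$
\mathbf M(\theta)\vDash\psi_N\iff N\text{ halts on no input}.
$$
*Hence, for every posterior with a density, the confidence in $\psi_N$ is 0 or 1, and it is undecidable which. The model order is $4$ in the proper class and $4+m$ in the strictly proper class.*

**Proof.**

**1.** For the proper class with $(m,p)=(1,2)$, this is Proposition 3.

**2.** For other values of $p>m$, keep the state equations of (2) with $u_1$ in place of $u$, take $\mathbb U_{ver}=[-1,1]^m$, and let all entries of $[C\ D]$ be unknown. Add the condition $y_3=\dots=y_{m+1}=0$ to each of the letters $\mathsf a,\mathsf b,\mathsf o$.

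For generic $\theta$, these $m-1$ equations determine $u_2,\dots,u_m$ as linear functions of $(x,u_1)$. Substitution in $y_1,y_2$ gives a model of the form (2), whose ten coefficients form a Schur complement. Each of them is an entry of $\theta$ minus a rational function of entries outside those ten. They are therefore algebraically independent, and Proposition 3 applies. The additional input bounds are met by scaling.

**3.** For the strictly proper class, append $u(t)$ to the state and use $u(t+1)$ as the new input, as in [8]. With initial set $[-1,1]^{4+m}$ and output matrix $[C\ D]$, the output sequences are unchanged. $\square$

Neither experiment design nor Monte Carlo sampling removes this obstruction, since it persists when the true parameter can be read to any precision. The argument below is the majority argument of [3].

**Corollary 5.** *Consider a model set of Theorem 4, and a randomised algorithm that may read arbitrarily many binary digits of $\theta$. The set of $\theta$ at which, for every $N$, it returns $f_{\psi_N}(\theta)$ with probability at least $2/3$ has Lebesgue measure zero.*

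**Proof.** The set is measurable. If it is not null, Lebesgue's density theorem gives a dyadic cube in which it has relative measure above $9/10$. Draw $\theta$ uniformly from this cube, generating its remaining digits by fair coins. On input $N$, the correct answer is the same for almost all $\theta$, and it is returned with probability at least $3/5$. Simulate the algorithm on longer and longer finite coin sequences, until one answer has accumulated probability above $1/2$. This decides whether $N$ halts on some input, a contradiction. $\square$

### 3.4 A single property with non-computable confidence

In Theorem 4 the formula varies. It can be kept fixed by letting the unknown parameter select the input of the machine.

**Theorem 6.** *For each model set of Theorem 4 there is one LTL safety formula $\psi_*$ whose confidence is a non-computable real number under every effective posterior whose density is positive near the origin.*

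**Proof.** For the enlarged model sets, the quantities $a,b,d,\Lambda$ refer to the reduced model in the proof of Theorem 4.

**1. The formula.** Let $N$ halt exactly on an undecidable set $\mathcal K$ of positive integers. For a word of $\mathcal W_N$ of index $k$, let $\sigma_j$ be the sign of $y_2$ at the second time step of frame $j$ of $w$, for $1\le j\le k+1$. This frame starts with the block $\mathsf{aab}$, so $\sigma_j=\pm1$. Let $\mathcal W_*$ consist of the label words in $\mathcal W_N$ for which
$$
\sigma_1=\dots=\sigma_k\ne\sigma_{k+1}.\tag{8}
$$
Let $\psi_*$ state that no prefix belongs to $\mathcal W_*$. This is again an LTL property (see the Appendix).

**2. Parameters that select an input.** Put $\kappa=a^2(b-a)=\Lambda-a^3$ and
$$
\Theta_k=\big\{\theta:\ 0<\Lambda<\tfrac12,\quad\kappa\Lambda^{3\ell k-1}>2,\quad\kappa\Lambda^{3\ell(k+1)-1}<1\big\}.
$$
This set is open, semialgebraic and invariant under positive scaling. It is non-empty, as the choice $\Lambda=1/4$, $\kappa=3\Lambda^{1-3\ell k}$ shows. Hence $\mu(\Theta_k)>0$.

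Take a generic $\theta\in\Theta_k$ and any trajectory that generates a word of $\mathcal W_N$. Let $i=3\ell j$. By (5) and $\alpha=-\beta S(\zeta)$, the value of $z$ at the start of frame $j$ of $w$ is
$$
\alpha\Lambda^{i-1}\nu_j,\qquad\nu_j=1-S_{<i}(\zeta)/S(\zeta).
$$
Since $\zeta>2$ and $\deg S\ge i$, we have $S_{<i}(\zeta)<\zeta^i\le S(\zeta)-S_{<i}(\zeta)$. Thus $\tfrac12<\nu_j\le1$. One step later,
$$
z=h_0\big(1-\kappa\Lambda^{3\ell j-1}\nu_j\big),\qquad2^ty_2=d_2(a-b)z .
$$
The bracket is negative for $j\le k$ and positive for $j>k$. So the word satisfies (8) exactly when its index is $k$. By Proposition 3, a generic $\theta\in\Theta_k$ violates $\psi_*$ if and only if $k\in\mathcal K$.

**3. Non-computability.** Let $V$ be the set of parameters that violate $\psi_*$, and let $V_T$ be the set of those that do so with a prefix of length at most $T$. Then $V_T$ increases to $V$.

By quantifier elimination over the reals, $V_T$ is a semialgebraic set whose description can be computed. The probability of such a set is computable. Indeed, its boundary is null, and one can enumerate the rational boxes contained in it and those contained in its complement.

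Suppose that the confidence $1-\mu(V)$ is computable. Given $k$, search for $T$ with $\mu(V)-\mu(V_T)<\mu(\Theta_k)/2$. By Step 2, $\mu(V_T\cap\Theta_k)$ exceeds $\mu(\Theta_k)/2$ if $k\in\mathcal K$, and is zero otherwise. This decides $\mathcal K$, a contradiction. $\square$

## 4 LTL Verification with No More Outputs than Inputs

In Sections 4.1 and 4.2 we assume $p\le m$, and we also allow nonlinear parameterisations. The matrices $A$ and $B$ may be polynomials over $\mathbb Q$ in further parameters, which are then included in $\theta$. In that case, stability of $A$, and the rank condition on $B$ in the strictly proper class, are required $\mu$-almost surely.

### 4.1 The set of output signals

We use the maximum norm on vectors and the induced norm on matrices. For a matrix sequence we write $\|H\|_1=\sum_j\|H_j\|$. Let $\mathcal B$ be the closed unit ball of $\ell^\infty(\mathbb N,\mathbb R^p)$.

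Let $Y(\theta)$ be the set of output sequences of $\mathbf M(\theta)$. It is convex and contains 0. It is compact in the product topology, and hence closed in norm. Multiplying $(C,D)$ by $\lambda$ multiplies $Y(\theta)$ by $\lambda$.

Call $\theta$ *regular* if $A$ is stable and $G(s)=D+C(sI-A)^{-1}B$ has rank $p$ for all $|s|=1$. The regular parameters form an open set.

**Lemma 7.** *For fixed stable $A$, and fixed $B$ of full column rank in the strictly proper class, almost every choice of the output matrices is regular.*

**Proof.** Discarding inputs, assume $m=p$. Then $\chi(s)=\det(sI-A)\det G(s)$ is a polynomial in $s$ and in the output matrices. Its degree in $s$ is at most $n'$, where $n'=n$ in the proper class and $n'=n-p$ in the strictly proper class.

Multiply the coefficient of $s^{n'}$ by the resultant of $\chi(s)$ and $s^{n'}\chi(1/s)$. The product is a polynomial in the output matrices. It vanishes whenever $\chi$ has a root on the unit circle, since such a root is shared by the two polynomials. It does not vanish if $\chi$ has degree $n'$ and all its roots lie in the open unit disc. It therefore suffices to exhibit one such $\chi$.

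In the proper class, take $C=0$ and $D=I$. In the strictly proper class, let $P=\sum_{j\ge0}(A^T)^jA^j$ and $C=(B^TPB)^{-1}B^TP$. Then $sG(s)=I+CA(sI-A)^{-1}B$, so that
$$
s^p\chi(s)=\det\big(sI-(I-BC)A\big).
$$
In the inner product defined by $P$, the matrix $A$ is a strict contraction and $I-BC$ is an orthogonal projection. Hence all roots lie in the open unit disc. $\square$

Let $Q$ be a closed rational box with centre $\theta_Q$, and let $\delta,\eta>0$ be rational. Call $(Q,\delta,\eta)$ *valid* if, for all $\theta\in Q$, the matrix $A$ is stable and
$$
\delta\mathcal B\subseteq Y(\theta),\qquad Y(\theta)\subseteq Y(\theta_Q)+\eta\mathcal B,\qquad Y(\theta_Q)\subseteq Y(\theta)+\eta\mathcal B.\tag{9}
$$

**Lemma 8.** *One can enumerate a family of valid triples with the following property. For every regular $\theta$ there is a $\delta$ such that, for every rational $\eta>0$, the family contains a triple $(Q,\delta,\eta)$ with $\theta\in Q$.*

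**Proof.** Choose rational $R_0,R_1>0$ such that $\mathbb X_{ver}$ and $\mathbb U_{ver}$ contain the centred cubes of radius $R_0$ and lie in those of radius $R_1$. Let $g=(D,CB,CAB,\dots)$ be the impulse response, extended by zero to negative times, and let $I$ also denote the unit impulse. For a finitely supported rational sequence $H:\mathbb Z\to\mathbb R^{m\times p}$ and an integer $K\ge1$, consider the inequalities
$$
\begin{gathered}
\|A^K\|<\tfrac12,\qquad\|g*H-I\|_1<\tfrac12,\qquad2\delta\|H\|_1\Big(1+\sum_{j\ge0}\|A^jB\|\Big)<R_0,\\
R_1\Big(\sup_t\|CA^t-C_QA_Q^t\|+\|g-g_Q\|_1\Big)<\eta,
\end{gathered}\tag{10}
$$
where the subscript $Q$ refers to $\theta_Q$.

**1. Enumeration.** If (10) holds throughout $Q$, this can be confirmed in finite time. The first inequality is a semialgebraic condition. It provides explicit geometric tail bounds, which make the maxima over $Q$ of the other left-hand sides computable. We list $(Q,\delta,\eta)$ whenever (10) is confirmed for some $H$ and $K$.

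**2. Validity.** The first inequality gives stability. The last gives the last two inclusions in (9), by using the same initial state and input in both models.

For the first inclusion, extend $y\in2\delta\mathcal B$ by zero to negative times, and set
$$
u=H*y,\qquad x(0)=\sum_{j\ge1}A^{j-1}Bu(-j).
$$
These are admissible by the third inequality. The resulting output on $t\ge0$ is $g*H*y$, which lies within $\delta$ of $y$. Thus $\delta\mathcal B\subseteq\frac12Y(\theta)+\frac12\delta\mathcal B$. Iteration and convexity give $\delta\mathcal B\subseteq Y(\theta)+2^{-j}\delta\mathcal B$ for all $j$. Since $Y(\theta)$ is closed, the inclusion follows.

**3. Coverage.** At a regular $\theta$, the right inverse $G^*(GG^*)^{-1}$ is smooth on the unit circle. Its Fourier coefficients are real and summable, and they form a right convolution inverse of $g$. Truncating and rounding them gives a suitable $H$. Choose $K$ and $\delta$ so that the first three inequalities hold at $\theta$. For any $\eta$, continuity then gives (10) on every sufficiently small box containing $\theta$. $\square$

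### 4.2 Verifying arbitrary LTL properties using finite abstractions

For a set $Y$ of output sequences, let $L(Y)$ be the set of their label words. Write $Y\vDash\psi$ if all these words satisfy $\psi$.

**Lemma 9.** *For rational $\theta$ with stable $A$, and rational $\lambda,\eta>0$, one can construct a finite transition system whose set of traces $\mathcal T(\theta,\lambda,\eta)$ satisfies*
$$
L\big(\lambda Y(\theta)+\eta\mathcal B\big)\subseteq\mathcal T(\theta,\lambda,\eta)\subseteq L\big(\lambda Y(\theta)+3\eta\mathcal B\big).
$$

**Proof.** Truncate the free response and the impulse response of the scaled model after finitely many steps. Restrict $x(0)$ and $u(t)$ to finite rational nets in $\mathbb X_{ver}$ and $\mathbb U_{ver}$. By stability, the truncation and the nets can be chosen effectively so that the resulting output set $\hat Y$ satisfies
$$
\lambda Y(\theta)\subseteq\hat Y+\eta\mathcal B,\qquad\hat Y\subseteq\lambda Y(\theta)+\eta\mathcal B .
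$$

The set $\hat Y$ is generated by a finite transition system that stores $x(0)$, a saturating clock and the most recent inputs. Let a state with output $\hat y$ emit any label attained on the cube $\hat y+[-2\eta,2\eta]^p$. These labels are found by linear programming. Since $\mathcal B$ is a product of cubes, the traces are exactly $L(\hat Y+2\eta\mathcal B)$. $\square$

**Theorem 10.** *For $p\le m$, under Assumption 1, an algorithm solves Problem 1 for every LTL formula and every effective posterior. The same holds for the nonlinear parameterisations described above.*

**Proof.** Run through the triples of Lemma 8 with $4\eta<\delta$, and put $\lambda=1-4\eta/\delta$. By finite-state model checking [2],

- *accept* $Q$ if all words of $\mathcal T(\theta_Q,1,\eta)$ satisfy $\psi$;
- *reject* $Q$ if some word of $\mathcal T(\theta_Q,\lambda,\eta)$ violates $\psi$.

**1. The verdicts are correct.** Let $\theta\in Q$. If $Q$ is accepted, then $Y(\theta)\vDash\psi$, because $Y(\theta)\subseteq Y(\theta_Q)+\eta\mathcal B$. If $Q$ is rejected, a violating sequence lies in
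$$
\lambda Y(\theta_Q)+3\eta\mathcal B\ \subseteq\ \lambda Y(\theta)+4\eta\mathcal B\ \subseteq\ \lambda Y(\theta)+\tfrac{4\eta}{\delta}Y(\theta)\ =\ Y(\theta).
$$

**2. Almost every parameter receives a verdict.** Define the gain margin
$$
r(\theta)=\sup\{\lambda>0:\ \lambda Y(\theta)\vDash\psi\}\in[0,\infty],
$$
with $\sup\emptyset=0$. The sets $\lambda Y(\theta)$ increase with $\lambda$. So they satisfy $\psi$ for $\lambda<r(\theta)$ and violate it for $\lambda>r(\theta)$.

Let $\theta$ be regular. Take the triples of Lemma 8 with $\theta\in Q$, with $\delta$ fixed and $\eta\to0$. If $r(\theta)>1$, the inclusion
$$
Y(\theta_Q)+3\eta\mathcal B\subseteq(1+4\eta/\delta)\,Y(\theta)
$$
shows that $Q$ is accepted for small $\eta$. If $r(\theta)<1$, the inclusion $\lambda Y(\theta)\subseteq\lambda Y(\theta_Q)+\eta\mathcal B$ shows that $Q$ is rejected as soon as $\lambda>r(\theta)$.

The regular parameters without a verdict thus form a Borel set on which $r=1$. Multiplying $(C,D)$ by a positive constant divides $r$ by that constant. Hence, for fixed values of any further parameters, this set meets each ray in $(C,D)$ at most once. It is null by Fubini's theorem in polar coordinates. The non-regular parameters are $\mu$-null by Lemma 7.

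**3. Termination.** Let $\mathcal A_j$ and $\mathcal R_j$ be the unions of the boxes accepted and rejected in the first $j$ steps. Their probabilities are computable, and
$$
\mu(\mathcal A_j)\le\int f_\psi\,d\mu\le1-\mu(\mathcal R_j).
$$
By Step 2 the gap tends to zero. Stop once it has been certified to be below $\varepsilon$. $\square$

### 4.3 Case study: a one-sided actuator

We finally examine a reachable model set with $m=p=2$, in which one input acts in a single direction, like a heater. With $\epsilon_1$ the first standard basis vector, consider
$$
\begin{gathered}
\xi(t+1)=u_1(t),\qquad e(t+1)=\tfrac12\Pi e(t)+\epsilon_1u_2(t),\\
y=c\,\xi+Fe+D_1u_1+D_2u_2 .
\end{gathered}\tag{11}
$$
All twelve output coefficients are unknown. Take $\mathbb X_{ver}=[-1,1]^4$ and $\mathbb U_{ver}=[-1,1]\times[0,1]$. The only departure from Assumption 1 is that the origin lies on the boundary of $\mathbb U_{ver}$.

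**Proposition 11.** *For (11) there is a non-empty open parameter set $\Omega$ with the following property. If $N$ halts on some input, every generic $\theta$ violates $\psi_N$. Otherwise, every generic $\theta\in\Omega$ satisfies $\psi_N$. Hence no algorithm solves Problem 1 for (11), for any fixed effective posterior with $\mu(\Omega)>0$.*

**Proof.** The first claim follows from Proposition 3 by taking $u_2=0$.

For the second, put $d=D_1/2$, and define $a,b,\varphi_2,\varphi$ as before. Write $D_2/2=\tau_1d+\tau_2c$ and $\omega(t)=2^{t+1}u_2(t)\ge0$. Substitution shows that (3), and hence (4), holds with
$$
\begin{aligned}
z(t)&=2^t\big(\xi(t)+\varphi_2^Te(t)\big)+\tau_2\,\omega(t),\\
h(t)&=\varphi^T\Pi^te(0)+\sum_{i\ge0}q(t-i)\,\omega(i).
\end{aligned}
$$
Here $q(j)=0$ for $j<-1$, and
$$
q(-1)=\tau_2,\qquad q(0)=\varphi_2^T\epsilon_1-\tau_1,\qquad q(j)=\varphi^T\Pi^{j-1}\epsilon_1\quad(j\ge1).
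$$
Define $\Omega$ by
$$
a,b>0,\quad a\ne b,\quad q(1)>0,\quad q(2)>q(-1)>0,\quad q(3)>q(0)>0 .
$$
The conditions on $q$ hold for $\varphi_2=0$, $\varphi=(2,2,2)^T$, $\tau_1=-1$ and $\tau_2=1$, so $\Omega$ is non-empty.

On $\Omega$ we have $q(j+3)\ge q(j)$ for every integer $j$. Therefore $h(t+3)\ge h(t)$ for all $t\ge0$. Suppose that a word of $\mathcal W_N$ is generated. Its first and last blocks $E_{\mathsf o}(0)$ are each followed by $\mathsf o$, so
$$
ab\,h(t)+a\,h(t+1)+h(t+2)=0
$$
at the start of both. The coefficients are positive, so monotonicity forces $h$ to be 3-periodic from the first block through the last. Step 1 of the proof of Proposition 3 now applies, and $N$ halts on some input. $\square$

## 5 Discussion on the Generalisation of the Results

Under Assumption 1 and for $p\le m$, in particular for single-output models, the confidence introduced in [8] can be computed for all of LTL. Neither convex feasible sets nor linear parameterisations are needed. For $p>m$, Theorems 4 and 6 show that some restriction on the logic or on the model set is unavoidable, even for safety and however many data are collected.

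Theorem 1 classifies input and output dimensions rather than individual model sets, and several finer questions remain open. The hard model sets either have unreachable modes or, as in Section 4.3, a one-sided input. We do not know the answer for reachable pairs with $p>m$ under Assumption 1. Our reduction uses exact zero tests, so it does not cover labellings whose cells all have non-empty interior. Theorem 10 does not cover $\mathbb X_{ver}=\{0\}$, the choice made in the case study of [8], because $Y(\theta)$ may then have empty interior. Finally, the algorithm of Section 4 establishes computability only, and we make no claim about its efficiency.

## Appendix: Derivation of the LTL Formulae in Section 3

We use two classical results, both effective; see [4]. A language of finite words accepted by a counter-free automaton is definable in first-order logic with order (FO), by the theorems of Schützenberger and McNaughton–Papert. Every FO-definable language of infinite words is LTL-definable, by Kamp's theorem. It therefore suffices to define $\mathcal W_N$ and $\mathcal W_*$ in FO.

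**1. Codings.** Let $J$ map the letters of an alphabet to distinct words of equal length, and suppose that the set of all concatenations of these words is FO-definable. In such a concatenation, a position starts a code word exactly when the preceding prefix is itself a concatenation of code words. These positions are thus FO-definable, and so is the letter encoded at each of them. Restricting quantifiers to these positions shows that $J$ maps FO-definable languages to FO-definable languages.

**2. Blocks.** Let $\mathsf a$ add 1 to a counter and let $\mathsf b$ subtract 2. A word belongs to $\{\mathsf{aba},\mathsf{aab},\mathsf{baa}\}^*$ exactly when the counter, started at 0, stays in $\{-2,\dots,2\}$ and ends at 0. Every word acts on these five states as a partial translation, so the automaton is counter-free. Step 1 thus applies to $E$.

**3. Frames.** Call a position of a digit word a *start* if it is the first position, or if it holds a non-zero digit preceded by $\ell$ zeros. Every frame begins with a non-zero digit, ends with $\ell$ zeros, and contains no further start. Hence a word is a concatenation of frames exactly when every start begins a frame that is followed by a non-zero digit or by the end of the word. This is an FO condition, so Step 1 applies to frames.

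**4. The two languages.** Over the alphabet of frames, the conditions defining $\mathcal D_1$ and $\mathcal D_2$ prescribe the order of a few types of letters and a relation between three consecutive letters. They are therefore FO conditions. FO-definable languages are closed under concatenation and under replacement of the first letter. By Steps 1–3, $\mathcal W_N$ is FO-definable, effectively in $N$.

Finally, the frame boundaries within $E_{\mathsf o}(w)$ are FO-definable, and frame $k+1$ is the first frame $[\sqcup]$. Condition (8) is thus an FO condition on the full label word, and $\mathcal W_*$ is FO-definable as well.
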